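# A Set-Covering Problem with a Compact Relaxation and No Compact Lift of Pitch Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg showed that the valid inequalities of fixed pitch for a set-covering problem can be enforced by a lifted formulation of size polynomial in the numbers of rows and columns. We ask whether the number of rows can be replaced by the size of an extended formulation of the continuous relaxation, and show that it cannot. When the rows are the perfect matchings of $K_{n,n}$, the continuous relaxation has a formulation of size $O(n^2)$. However, the smallest linear relaxation satisfying all valid inequalities of pitch at most two has size $2^{\Theta(n)}$, and a semidefinite one needs size $2^{n^{\Omega(1)}}$. The continuous relaxation satisfies the inequalities of pitch at most $k$ within a factor $k$. For fixed $k\ge2$, the same lower bounds apply to relaxations of this problem that achieve any smaller constant factor.

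## 1 Introduction

Let $A$ be a 0-1 matrix, and let

$$\mathcal F=\{x \text{ binary} : Ax\ge e\}$$

be the feasible region of the associated set-covering problem, where $e$ is a vector of ones. The *pitch* of a valid inequality $a^Tx\ge a_0$, with $a\ge0$ and $a_0>0$, is the least $t$ such that the $t$ smallest positive coefficients add up to at least $a_0$. A *relaxation* is a convex set containing $\mathcal F$.

The continuous relaxation satisfies all valid inequalities of pitch one. By lifting to the subset algebra of $\mathcal F$, Bienstock and Zuckerberg [BZ04] constructed, for each fixed $k$, a relaxation that satisfies all those of pitch at most $k$. Its size is polynomial in the dimensions of $A$.

In many covering problems the rows are paths, cuts or matchings. There are then exponentially many rows, although the continuous relaxation has a small extended formulation. This suggests a question: *if pitch one can be enforced compactly, can pitch $k$ be enforced compactly as well?* Known answers for particular classes of problems are polynomial or quasi-polynomial upper bounds (see Section 2).

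We show that in general the answer is negative, already for $k=2$. Let $L$ and $R$ be the sides of $K_{n,n}$, write $x(M)=\sum_{j\in M}x_j$, and set

$$\mathcal F_n=\{x\in\{0,1\}^{L\times R} : x(M)\ge1 \text{ for every perfect matching } M\}.$$

The points of $\mathcal F_n$ are known as *matching preclusion sets*. Denote the continuous relaxation by $P_n$. The *size* of a lifted formulation is its number of inequalities or, in the semidefinite case, the order of its matrix inequality.

**Theorem 1.1** *$P_n$ has a linear formulation of size $O(n^2)$. The minimum size of a linear formulation of a relaxation of $\mathcal F_n$ that satisfies all valid inequalities of pitch at most two is $2^{\Theta(n)}$.*

The lower bound follows from a statement about approximation. If $a^Tx\ge a_0$ is valid and has pitch at most $k$, then $P_n$ satisfies $a^Tx\ge a_0/k$. We show that no small relaxation improves on this factor, even for a restricted family of such inequalities.

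Let $k\ge2$ be an integer and let $0<\varepsilon\le1$. Call a relaxation of $\mathcal F_n$ *$(k,\varepsilon)$-improving* if it satisfies $a^Tx\ge1+\varepsilon$ whenever $a\in\{0,1,k\}^{L\times R}$ and $a^Tx\ge k$ is valid for $\mathcal F_n$. All these valid inequalities have pitch at most $k$.

**Theorem 1.2** *There are absolute constants $c,C>0$ such that, if $n\ge C(k/\varepsilon)^{17}$, every linear formulation of a $(k,\varepsilon)$-improving relaxation of $\mathcal F_n$ has size at least $2^{c(\varepsilon/k)^{17}n}$.*

The operators of [BZ04] optionally impose positive-semidefiniteness. This does not restore polynomial size.

**Theorem 1.3** *There are absolute constants $c,C>0$ such that, if $n\ge(k/\varepsilon)^C$, every semidefinite formulation of a $(k,\varepsilon)$-improving relaxation of $\mathcal F_n$ has size at least $2^{n^c}$.*

These theorems place no restriction on the additional variables. In particular, they apply to every choice of sets from the subset algebra.

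Section 3 describes the inequalities we use. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5. Section 6 gives consequences for Chvátal–Gomory closures and monotone formulas.

## 2 Background

### 2.1 Earlier work

The construction of [BZ04] was simplified in [M20], [BZ18] and [FHW21]. The closest result to our question is due to Fiorini, Huynh and Weltge [FHW21]. If $\mathcal F\subseteq\{0,1\}^\nu$ is defined by a monotone Boolean formula of size $s$, they enforce pitch at most $k$ with a linear formulation of size $2\nu s^k$. This gives quasi-polynomial bounds for some problems with exponentially many rows, such as minimum knapsack. Theorem 1.1 shows that a small linear program cannot take the place of the small formula.

Exponential lower bounds for the perfect matching polytope were proved by Rothvoß [R17] for linear formulations, and in [O26] for semidefinite ones. There the difficult constraints are the odd-cut inequalities, which already have pitch one. Our problem has no difficult inequalities of pitch one, and our argument does not use parity.

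Several of our tools come from this literature. Section 4.3 hides a small instance among many neutral blocks, as in [R17], and estimates mutual information, as in [BP15] and [S18]. The passage from semidefinite factorizations to low-degree polynomials originates in [LRS15]; see [KL26], [O26] and [PP26] for recent advances. Realizing local variables by cells of vertices is an idea of [O26]. Lemma 5.2 should be regarded as a variant of the smoothing arguments of [O26] and [KL26], and we claim no novelty for that step.

### 2.2 Formulations and factorizations

A *linear formulation of size $s$* represents a convex set $Q$ as an affine image of a set defined by linear equations and $s$ linear inequalities. A *semidefinite formulation of size $s$* uses one linear matrix inequality of order $s$ instead. We need the following standard result.

**Theorem 2.1** ([Y91], [GPT13], [BPZ19]) *Let $S[\alpha,\beta]=\ell_\alpha(x^\beta)$, for finitely many points $x^\beta\in Q$ and affine functions $\ell_\alpha$ that are nonnegative on $Q$. Put $r=s+1$.*

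*(a) If $Q$ has a linear formulation of size $s$, then $S[\alpha,\beta]=\sum_{t=1}^rU_t(\alpha)V_t(\beta)$ with all factors nonnegative.*

*(b) If $Q$ has a semidefinite formulation of size $s$, then $S[\alpha,\beta]=\operatorname{tr}(U(\alpha)V(\beta))$ with $U(\alpha),V(\beta)\succeq0$ of order $r$.*

From here on, constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## 3 The construction

### 3.1 Preliminaries

Suppose the vertices are colored with 0 and 1. The *charge* of a vertex set is its number of left vertices colored 1, minus its number of right vertices colored 1. For a coloring $\beta$ of total charge 1, let $x^\beta$ be the incidence vector of the edges with left end colored 1 and right end colored 0. Every perfect matching contains such an edge, so $x^\beta\in\mathcal F_n$.

**Proposition 3.1** *(a) $P_n$ has a linear formulation of size $3n^2+1$.*

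*(b) $\operatorname{conv}(\mathcal F_n)$ has a linear formulation of size at most $4^n+2n^2$.*

*(c) If $a^Tx\ge a_0$ is valid for $\mathcal F_n$ and has pitch at most $k$, then $a^Tx\ge a_0/k$ on $P_n$.*

*Proof.* (a) By duality for the assignment problem, $x\in P_n$ iff $0\le x\le1$ and there is $p\in\mathbb R^{L\cup R}$ with $x_{uv}\ge p_u+p_v$ for all edges $uv$ and $\sum_vp_v\ge1$.

(b) By Hall's theorem, every point of $\mathcal F_n$ dominates some $x^\beta$. Hence $\operatorname{conv}(\mathcal F_n)$ consists of the $x\le1$ that dominate a convex combination of the $x^\beta$.

(c) Fewer than $k$ positive coefficients are smaller than $a_0/k$. The edges $j$ with $a_j<a_0/k$ therefore have total coefficient less than $a_0$. By validity, some perfect matching $M$ avoids them, and $a^Tx\ge(a_0/k)\,x(M)$. ■

### 3.2 Patterns

Fix $k$ and $\varepsilon$, and put

$$\theta=1+\varepsilon,\qquad d=\lceil3k/\varepsilon\rceil,\qquad K=20d.$$

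Let $\Gamma$ be the following weighted bipartite graph. Start with $d+k-1$ disjoint *light* edges $u_iv_i$ of weight 1, with $u_i$ on the left. Add $k-1$ left *hubs* adjacent to every $v_i$, and $k-1$ right hubs adjacent to every $u_i$. All edges at hubs have weight $k$. Unweighted graphs of this shape were used in [LZ17] to separate the fractional and integer matching preclusion numbers.

**Definition 3.2** *A **pattern** $\alpha$ is a spanning weighted subgraph of $K_{n,n}$ each of whose components is a copy of $\Gamma$ or a single edge of weight $k$. Its vector of weights, extended by zeros, is denoted $a^\alpha$.*

**Lemma 3.3** *For every pattern $\alpha$, the inequality $(a^\alpha)^Tx\ge k$ is valid for $\mathcal F_n$.*

*Proof.* Suppose a 0-1 vector $x$ violates it. Within the pattern, $x$ then uses only light edges, and at most $k-1$ of them. In each copy of $\Gamma$ choose exactly $k-1$ light edges, including all those used by $x$, and match their ends to the hubs. Adding the other light edges and the single-edge components gives a perfect matching $M$ with $x(M)=0$. ■

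**Example 3.4** *For $k=2$, each perfect matching of $\Gamma$ omits exactly one light edge. Restricted to the light edges, these matchings form the full-circulant matrix studied in the appendix of [BZ04].*

By Lemma 3.3 and Theorem 2.1, it suffices to bound from below the order $r$ of a factorization of

$$S[\alpha,\beta]=(a^\alpha)^Tx^\beta-\theta, \tag{1}$$

where $\alpha$ is a pattern and $\beta$ is a coloring of charge 1. The contribution of a component of $\alpha$ to $(a^\alpha)^Tx^\beta$ is called its *cost*.

### 3.3 Sites, states and clusters

A *site* is a component with two permitted colorings. When it is *inactive*, all its vertices are colored 0. There are three types of sites, with the following *active* colorings.

| Type | Component | Vertices colored 1 | Charge | Cost |
|---|---|---|---|---|
| positive | single edge | the left end | $1$ | $k$ |
| negative | single edge | the right end | $-1$ | $0$ |
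| large | $\Gamma$ | the $u_i$ and the right hubs | $d$ | $d+k-1$ |

The *window* consists of $K$ vertex-disjoint sites of each type, and has $O(d^2)$ vertices. A *state* is a set $H$ of sites of total charge 1. We identify it with the coloring in which exactly these sites are active, and write

$$f(H)=\operatorname{cost}(H)-\theta .$$

For states of the window, $0\le f(H)=O(d^2)$.

A *cluster* consists either of one positive and one negative site, or of one large and $d$ negative sites. Every set of sites of total charge 0 can be partitioned into clusters.

## 4 Main argument

### 4.1 Outline

From a small factorization of (1) we will obtain a vector $q_H$ for each state, with $\|q_H\|^2=f(H)$, such that $\langle q_H,q_{H'}\rangle$ is nearly determined by $H\cap H'$. The Gram matrix of these vectors thus resembles the matrices of [BZ04], whose entries depend only on intersections.

Since $f$ is additive, this forces $f(H)$ to be approximately a constant plus a sum of contributions from the sites of $H$. Neither the constant nor the contribution of a large site can be appreciably negative.

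A state consisting of one positive site has value $k-\theta$, while a positive and a negative site together contribute $k$. Each negative site therefore contributes about $\theta$ or more. A large site and $d$ negative sites then contribute about $d\theta$ or more. This exceeds their cost $d+k-1$, which is a contradiction.

### 4.2 Gram matrices indexed by states

**Lemma 4.1** *Suppose that to each state $H$ of the window we assign a vector $q_H$ in a real inner product space, with $\|q_H\|^2=f(H)$. Suppose also that*

$$|\langle q_{H\cup Z}-q_H,\;q_{H'}\rangle|\le\delta \tag{2}$$

*for all states $H,H'$ and all clusters $Z$ disjoint from $H\cup H'$. Then $\delta=\Omega(d^{-6})$.*

*Proof.* Assume $\delta\le1$ and put $\eta=d\sqrt\delta$. Call a state *small* if it has at most $4d$ sites. Write $\approx$ for equality up to $O(d\delta)$, an error which is also $O(\eta)$.

**Step 1.** For small states $H_1,H_2,H'$ we claim that

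$$H_1\cap H'=H_2\cap H'\quad\Longrightarrow\quad\langle q_{H_1},q_{H'}\rangle\approx\langle q_{H_2},q_{H'}\rangle. \tag{3}$$

Every subset of a small state has charge between $-4d$ and $4d$. So we can extend $H_1\cup H_2$ to a state $H_3$ by adding at most $4d$ positive or negative sites from outside $H_1\cup H_2\cup H'$. For $i=1,2$, the set $H_3\setminus H_i$ has charge 0 and misses $H'$. It splits into $O(d)$ clusters. Adding these one at a time and using (2) proves (3).

In particular, for small states,

$$H\subseteq H'\quad\Longrightarrow\quad\langle q_H,q_{H'}\rangle\approx f(H). \tag{4}$$

**Step 2.** Fix a state $T=\{a,c,b_1,\dots,b_d\}$, where $a$ is positive, $c$ is large and the $b_i$ are negative. For each $G\subseteq T$, choose a small state $H$ with $H\cap T=G$, and put $\kappa(G)=\langle q_H,q_T\rangle$. By (3), the choice affects $\kappa(G)$ only by $O(d\delta)$. We claim that for disjoint $G_1,G_2\subseteq T$,

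$$\kappa(G_1\cup G_2)-\kappa(G_1)-\kappa(G_2)+\kappa(\emptyset)=O(\eta). \tag{5}$$

Add at most $d+1$ sites from outside $T$ to each $G_i$, so as to obtain disjoint sets $Z_1,Z_2$ of charge 0. Let $H_0$ consist of one further positive site outside $T$. Put $H_i=H_0\cup Z_i$ and $H_{12}=H_0\cup Z_1\cup Z_2$. These states have at most $3d+5\le4d$ sites. Define

$$v=q_{H_{12}}-q_{H_1}-q_{H_2}+q_{H_0}.$$

For $i=0,1,2$, the four terms of $\langle v,q_{H_i}\rangle$ cancel in pairs by (3), so $\langle v,q_{H_i}\rangle\approx0$. By (4),

$$\langle v,q_{H_{12}}\rangle\approx f(H_{12})-f(H_1)-f(H_2)+f(H_0)=0.$$

Thus $\|v\|^2=O(d\delta)$. Since $\|q_T\|^2\le2d$, we get $\langle v,q_T\rangle=O(\eta)$, which gives (5).

Set $z_i=\kappa(\{i\})-\kappa(\emptyset)$ for $i\in T$. Repeated use of (5) yields

$$\kappa(G)=\kappa(\emptyset)+\sum_{i\in G}z_i+O(d\eta)\qquad\text{for all }G\subseteq T. \tag{6}$$

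**Step 3.** We bound $z_c$ and $\kappa(\emptyset)$ from below. Obtain $T'$ from $T$ by replacing $c$ with another large site. By Cauchy–Schwarz,

$$\kappa(T\setminus\{c\})\approx\langle q_{T'},q_T\rangle\le f(T)\approx\kappa(T).$$

By (6), it follows that $z_c\ge-O(d\eta)$.

Next consider the $K-1$ states consisting of one positive site outside $T$. For two distinct such states $H,H'$, (3) gives $\langle q_H,q_{H'}\rangle\approx\langle q_T,q_{H'}\rangle\approx\kappa(\emptyset)$. Each of these $K-1$ vectors has squared norm at most $k$. Expanding the squared norm of their sum gives

$$\kappa(\emptyset)\ge-\frac{k}{K-2}-O(\eta).$$

**Step 4.** Apply (4) and (6) to the states $\{a\}$, $T\setminus\{a,b_i\}$ and $T$. Up to errors $O(d\eta)$, we obtain

$$\kappa(\emptyset)+z_a=k-\theta,\qquad z_a+z_{b_i}=k,\qquad z_c+\sum_{i=1}^dz_{b_i}=d+k-1.$$

The first two equations give $z_{b_i}=\theta+\kappa(\emptyset)+O(d\eta)$. The third, together with Step 3, then gives

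$$d+k-1\ \ge\ d\theta-\frac{dk}{K-2}-O(d^2\eta).$$

Hence $3k\le d\varepsilon\le2k+O(d^3\sqrt\delta)$, and the lemma follows. ■

### 4.3 Linear formulations

We first record a standard estimate.

**Lemma 4.2** *Let $\Phi_1,\dots,\Phi_r$ be nonnegative functions of independent uniform bits $\xi_0,\dots,\xi_N$, with $\sum_t\Phi_t$ identically equal to $\sigma$. Then*

$$\frac1{N+1}\sum_{i=0}^N\sum_{t=1}^r\Big|\mathbb E[\Phi_t\mid\xi_i=0]-\mathbb E[\Phi_t\mid\xi_i=1]\Big|\le\gamma\sigma,\qquad\text{where }\gamma=\sqrt{\frac{8\ln r}{N+1}}.$$

*Proof.* We may assume $\sigma=1$. Given $\xi$, choose an index $\mathbf t$ with probabilities $\Phi_t(\xi)$. The bits are independent, so the mutual informations satisfy $\sum_iI(\xi_i;\mathbf t)\le I(\xi;\mathbf t)\le\ln r$. By Pinsker's inequality, the $i$th inner sum is at most $\sqrt{8I(\xi_i;\mathbf t)}$. Now apply Cauchy–Schwarz. ■

*Proof of Theorem 1.2.* Suppose $S[\alpha,\beta]=\sum_{t=1}^rU_t(\alpha)V_t(\beta)$ with nonnegative factors.

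An active cluster has charge 0. Its vertex set therefore has a perfect matching in which the two ends of each edge have the same color. Fix such a *neutral matching* for each of the two kinds of cluster, and give its edges weight $k$. Identify every cluster with the model of its kind.

We arrange $n+n$ abstract vertices as follows. First take the window. Then, for each kind of cluster, add the following copies of its vertex set.

- There are $N$ *row blocks*. Each is colored 0. A *row bit* decides whether it carries the sites of the cluster (value 0) or the neutral matching (value 1).
- There are $N$ *column blocks*. Each carries the neutral matching. A *column bit* decides whether its coloring is inactive (value 0) or active (value 1).

The remaining vertices are colored 0 and covered by single edges. We can take $N=\Omega(n/d)$. Everything outside the window has charge 0 and cost 0, whatever the bits are.

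Let $\pi$ be a side-preserving bijection from these vertices to $L\cup R$. Let $\alpha$ denote the graph formed by the sites of the window. Let $\alpha_Z$ be obtained from $\alpha$ by replacing a cluster $Z$ with its neutral matching.

Together with $\pi$ and the row bits, each of these graphs determines a row of $S$. Write $u(\alpha)$ and $u(\alpha_Z)$ for the corresponding averages of $U_t$ over the row bits. Likewise, a state $H$, together with $\pi$ and the column bits, determines a column. Write $v(H)$ for the average of $V_t$ over the column bits.

All these averages are functions of $(\pi,t)$. Let $\int$ denote summation over $t$ and averaging over $\pi$. Then $\int u(\alpha)v(H)=f(H)$. We claim that for every state $H$ and every cluster $Z$ disjoint from it,

$$\int|u(\alpha)-u(\alpha_Z)|\,v(H)\le\gamma f(H), \tag{7}$$

$$\int u(\alpha_Z)\,|v(H\cup Z)-v(H)|\le\gamma f(H). \tag{8}$$

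To prove (7), let $C_0$ be the vertex set of $Z$, and let $C_1,\dots,C_N$ be the row blocks of the same kind. Let $\xi_0$ select $\alpha$ or $\alpha_Z$, and let $\xi_i$ be the bit of $C_i$ for $i\ge1$. Fix $\pi$, and define $\Phi_t(\xi)$ as the average of $U_tV_t$ over all other bits, with the window in state $H$. Then $\sum_t\Phi_t=f(H)$ identically.

Let $\tau_i$ interchange $C_0$ and $C_i$, with $\tau_0$ the identity. Both sets are colored 0. Replacing $\pi$ by $\pi\tau_i$ therefore leaves the coloring unchanged and interchanges the roles of $\xi_0$ and $\xi_i$. So the integrand of (7) at $(\pi\tau_i,t)$ equals

$$\big|\mathbb E[\Phi_t\mid\xi_i=0]-\mathbb E[\Phi_t\mid\xi_i=1]\big|.$$

Since $\pi\tau_i$ is uniform when $\pi$ is, Lemma 4.2 gives (7).

For (8), use the column blocks, keep the graph $\alpha_Z$, and let $\xi_0$ select $H$ or $H\cup Z$. Now $C_0$ and $C_i$ both carry the neutral matching, so $\tau_i$ leaves the pattern unchanged. The entry of $S$ again equals $f(H)$ for all values of the bits, and the same argument applies.

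Define $q_H$ as the following function of $(\pi,t)$ and a real variable $\lambda\ge0$:

$$q_H=\sqrt{u(\alpha)}\cdot\mathbf 1[\lambda<v(H)].$$

With Lebesgue measure in $\lambda$, we have

$$\langle q_H,q_{H'}\rangle=\int u(\alpha)\min\{v(H),v(H')\}.$$

In particular $\|q_H\|^2=f(H)$. If $Z$ misses $H\cup H'$, then

$$\begin{aligned}
|\langle q_{H\cup Z}-q_H,q_{H'}\rangle|
&\le\int u(\alpha)\min\{v(H'),\,|v(H\cup Z)-v(H)|\}\\
&\le\int|u(\alpha)-u(\alpha_Z)|\,v(H')+\int u(\alpha_Z)\,|v(H\cup Z)-v(H)|.
\end{aligned}$$

By (7) and (8), this is $O(d^2\gamma)$. Lemma 4.1 now gives $\gamma=\Omega(d^{-8})$, that is, $\ln r=\Omega(n/d^{17})$. Since $d\le4k/\varepsilon$, the theorem follows. ■

Theorem 1.1 follows from Proposition 3.1 and the case $k=2$, $\varepsilon=1$.

## 5 Positive-semidefiniteness

We now obtain the vectors of Lemma 4.1 from a semidefinite factorization. We first show that such a factorization has an approximate square root of low degree in suitable local variables. We then use these variables to route colors between the two sides of the window. Matrix norms are Frobenius norms.

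### 5.1 Cells

A *cell* has $N=2h\ge6$ vertices on each side. Let $\mathcal B$ be the set of its colorings with exactly $h$ ones on each side.

A *wiring* $w$ selects an ordered pair of right vertices (the *inputs*), an ordered pair of left vertices (the *outputs*), and a perfect matching of the other vertices. Let $Y$ be the set of the six colorings of the inputs and outputs in which the two pairs contain equally many ones.

For $y\in Y$, let $\mathbb E_{w,y}$ denote the average over those $b\in\mathcal B$ that agree with $y$ and make every matching edge of $w$ monochromatic. Other expectations are uniform.

**Lemma 5.1** *For every $y\in Y$ and every real- or matrix-valued function $G$ on $\mathcal B$,*

$$\mathbb E_w\|\mathbb E_{w,y}G-\mathbb EG\|^2\le\frac6{\sqrt{N-1}}\;\mathbb E\|G\|^2 .$$

*Proof.* It suffices to treat real $G$ with $\mathbb EG=0$. The left-hand side is then $\mathbb E[G(b)G(b')]$, where $b,b'$ are independent given $(w,y)$.

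The colorings $b,b'$ differ in the same number $2i$ of vertices on the two sides. By symmetry, given $i$, their restrictions to the two sides form independent uniform pairs of $h$-subsets at Hamming distance $2i$. If $y$ has $j$ inputs equal to 1, the probability of the value $i$ is

$$p_i'=\frac{\binom{h-j}{i}\binom{h-2+j}{i}}{\binom{N-2}{h-j}}\le6p_i,\qquad\text{where } p_i=\frac{\binom hi^2}{\binom Nh}.$$

Let $A_i$ be the operator that averages a function on $h$-subsets over the subsets at distance $2i$. The quantity to be bounded is the quadratic form of $\sum_ip_i'\,A_i\otimes A_i$ at $G$.

We use the following facts about the Johnson scheme [D73]. The $A_i$ have common orthogonal eigenspaces $E_0,\dots,E_h$, where $E_0$ consists of the constants. For $l\ge1$, the dimension of $E_l$ is $\binom Nl-\binom N{l-1}\ge N-1$. The eigenvalue $\phi_l(i)$ of $A_i$ on $E_l$ satisfies $\sum_ip_i\phi_l(i)^2=1/\dim E_l$.

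By Cauchy–Schwarz, the eigenvalue of our operator on $E_l\otimes E_{l'}$ is at most $6/\sqrt{\dim E_l\dim E_{l'}}$. Since $G$ is orthogonal to $E_0\otimes E_0$, the result follows. ■

### 5.2 A square root of low degree

Consider $s$ cells. The symbols $w,b,y$ now denote $s$-tuples, and $\mathbb E_{w,y}$ averages independently in each cell. A function on $Y^s$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ coordinates.

**Lemma 5.2** *Let $N\ge C_1s^{12}$, where $C_1$ is a sufficiently large absolute constant. Suppose $U(w),V(b)\succeq0$ satisfy $\operatorname{tr}U(w)\le\Delta$, $\operatorname{tr}V(b)\le r$, and*

$$\operatorname{tr}\big(U(w)\,\mathbb E_{w,y}V\big)=F(y)\qquad\text{for all } w,y.$$

*Then there is a matrix-valued function $p$ on $Y^s$ with $\|p(y)\|^2=F(y)$, such that for every integer $D\ge0$ some function $\tilde p$ of degree at most $D$ satisfies*

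$$\|p(y)-\tilde p(y)\|\le2^{-D}\sqrt{3r\Delta}\qquad\text{for all } y.$$

*Proof.* We use the known inequality

$$\|(A^{1/2}-B^{1/2})^2\|\le\|A-B\|\qquad(A,B\succeq0). \tag{9}$$

To verify it, let $v$ be a unit eigenvector of $A^{1/2}-B^{1/2}$ with eigenvalue $\mu$. Then

$$|v^T(A-B)v|=|\mu|\,v^T(A^{1/2}+B^{1/2})v\ge\mu^2.$$

Squaring and summing over an orthonormal eigenbasis gives (9).

Put $\lambda=2s$. For $z\in Y$, let $c(z)=e_*+e_z/\lambda$, where $e_*$ and the $e_z$ are the unit vectors of $\mathbb R^{Y\cup\{*\}}$. Define

$$C_j(y)=c(y_j)\otimes\cdots\otimes c(y_1)\otimes I.$$

For $0\le j\le s$ we construct matrices $G_j\succeq0$, depending on $w_1,\dots,w_j$ and $b_{j+1},\dots,b_s$, such that

$$C_j(y)^TG_jC_j(y)=\mathbb E_{w_1,y_1}\cdots\mathbb E_{w_j,y_j}V,\qquad\big(\mathbb E\|G_j\|^2\big)^{1/2}\le(1+1/s)^jr. \tag{10}$$

Start with $G_0=V$. Given $G_j$, let $\bar G$ be its uniform average over $b_{j+1}$, and put $G^z=\mathbb E_{w_{j+1},z}G_j$. Form a matrix $B$ by placing side by side the seven blocks

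$$B_*=\bar G^{1/2},\qquad B_z=\lambda\big((G^z)^{1/2}-\bar G^{1/2}\big)\quad(z\in Y),$$

and set $G_{j+1}=B^TB$. Since $B(c(z)\otimes I)=(G^z)^{1/2}$, the identity in (10) is preserved. By (9),

$$\|G_{j+1}\|=\|BB^T\|\le\|\bar G\|+\lambda^2\sum_{z\in Y}\|G^z-\bar G\|.$$

By Jensen's inequality and Lemma 5.1, the root mean square norm grows by a factor of at most $1+O(s^2N^{-1/4})\le1+1/s$. This proves (10).

Choose $w$ with $\|G_s\|\le3r$, and define

$$p(y)=G_s^{1/2}\,C_s(y)\,U(w)^{1/2}.$$

Then $\|p(y)\|^2=F(y)$. Expanding the tensor product gives $C_s(y)=\sum_T\lambda^{-|T|}I_T(y)$, summed over $T\subseteq\{1,\dots,s\}$. Here $I_T(y)$ is an isometry that depends only on the coordinates in $T$. The corresponding term of $p$ has norm at most $\lambda^{-|T|}\sqrt{3r\Delta}$.

Let $\tilde p$ be the sum of the terms with $|T|\le D$. The error is at most $\sqrt{3r\Delta}\sum_{j>D}(s/\lambda)^j=2^{-D}\sqrt{3r\Delta}$. ■

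### 5.3 A switching network

Suppose $S[\alpha,\beta]=\operatorname{tr}(U(\alpha)V(\beta))$ with positive-semidefinite factors of order $r$. We may assume

$$\operatorname{tr}V(\beta)\le r,\qquad\operatorname{tr}U(\alpha)\le\Delta:=kn^2 .$$

To see this, restrict to the span of the ranges of the $V(\beta)$. Then change basis so that the matrix of largest determinant in their convex hull is $I$. First-order optimality gives the first bound. The second holds because $\operatorname{tr}U(\alpha)$ is now a convex combination of entries of $S$.

Let $D\ge1$, $J\ge\max\{d,8D^2\}$ and $\Lambda\ge1$ be integers, to be chosen later. Enlarge the window to $K+Jd$ sites of each type. Number the vertices on each side of the enlarged window by $1,\dots,W-1$. Then $W=O(Jd^2)$, and $f(H)=O(Jd^2)$ for all its states.

Take *wires* $0,1,\dots,W-1$. A *stage* is a fixed sequence of at most $W^2$ transpositions of wires such that every permutation is the product of a subsequence. Bubble sort provides such a sequence. Fix a subsequence for each permutation. Put $\Lambda$ stages in series and represent each transposition by a cell, with one input and one output on each of its two wires.

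This uses $s\le\Lambda W^2$ cells. Take $N$ to be the least even integer that is at least $C_1s^{12}$, and assume for now that $sN<n$. Given wirings $w$ of the cells, form a pattern from the following components, where all single edges have weight $k$.

1. Take the matching edges of the wirings.
2. On each wire, join each output to the next input, if there is one.
3. For $i\ge1$, use the first input on wire $i$ as right vertex $i$ of the enlarged window, and the last output as its left vertex $i$. Place the sites on these vertices.
4. Join the first input on wire 0 to an extra left vertex, always colored 1. Join the last output on wire 0 to an extra right vertex, always colored 0.
5. Cover the remaining vertices, always colored 0, by single edges.

Every $b\in\mathcal B^s$ gives a coloring of total charge 1. If $b$ occurs in the average $\mathbb E_{w,y}$, then the corresponding entry of $S$ depends only on $y$. Call it $F(y)$. Lemma 5.2 supplies $p$ and $\tilde p$, with error

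$$\zeta=2^{-D}\sqrt{3r\Delta}.$$

In this subsection we assume $\zeta\le1$.

For a sequence of permutations $g=(g_1,\dots,g_\Lambda)$ and a set $X$ of wires, define $y(g,X)\in Y^s$ by feeding the incidence vector of $X$ into the network and letting stage $t$ perform $g_t$. Two properties are immediate.

(i) For fixed $g$, each coordinate of $y(g,X)$ depends on the membership of only two wires in $X$.

(ii) The coordinates in stage $t$ depend only on $g_t$ and the set $g_{t-1}\cdots g_1X$.

For a state $H$, let $X_H$ consist of 0 and the numbers of the right window vertices colored 1. Let $X'_H$ consist of the numbers of the left window vertices colored 1. These sets have the same size. A permutation $\pi$ *routes* $H$ if $\pi X_H=X_H'$. If $g_\Lambda\cdots g_1$ routes $H$, then all components outside the enlarged window are monochromatic, and so

$$F(y(g,X_H))=f(H).$$

We now choose $g$ at random, with randomness that does not depend on the desired product. Let $h_1,\dots,h_{\Lambda-1}$ be independent uniform permutations, let $h_0=h_\Lambda=\mathrm{id}$, and let $t^*$ be an independent uniform stage. For a permutation $\pi$, put

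$$g_t=h_th_{t-1}^{-1}\quad(t\ne t^*),\qquad g_{t^*}=h_{t^*}\pi h_{t^*-1}^{-1}.$$

Conditionally on any value of $t^*$, the sequence $g$ is uniform among those with product $\pi$. Define the random matrix $\Psi(\pi,X)=p(y(g,X))$, and give random matrices the mean-square inner product.

**Lemma 5.3** *If $\pi$ and $\pi'$ both route $H$, then*

$$\|\Psi(\pi,X_H)-\Psi(\pi',X_H)\|=O(\mu),\qquad\text{where }\mu=\zeta+d\sqrt{JD/\Lambda}.$$

*Proof.* Write $\pi'=\pi\sigma$, so that $\sigma X_H=X_H$. Every cycle is a product of two involutions on its support. Hence $\sigma$ is a product of two involutions preserving $X_H$. By the triangle inequality, we may assume that $\sigma$ is itself an involution.

For a sequence $g$, put $\rho_t=g_t\cdots g_1$ and $\rho_0=\mathrm{id}$. For a set $T$ of stages, obtain $g^T$ by replacing $g_t$ with $\rho_t\sigma\rho_{t-1}^{-1}$ for each $t\in T$. The partial products of $g^T$ are

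$$\rho_t\,\sigma^{|T\cap\{1,\dots,t\}|}.$$

It follows that $(g^T)^{T'}=g^{T\triangle T'}$. It also follows that, on input $X_H$, the set entering each stage does not depend on $T$.

Let $g$ have product $\pi$. By (ii), the function $\varphi_g(T)=\tilde p(y(g^T,X_H))$ has degree at most $D$ on the cube of all $T$. The product of $g^T$ is $\pi$ or $\pi'$, so $\|\varphi_g(T)\|\le\sqrt{f(H)}+\zeta$. By Parseval's identity,

$$\mathbb E_{T,t}\|\varphi_g(T)-\varphi_g(T\triangle\{t\})\|^2\le\frac{4D}\Lambda\big(\sqrt{f(H)}+\zeta\big)^2=O(d^2JD/\Lambda). \tag{11}$$

Every edge of the cube has exactly one end $T$ of even size. For such $T$, the map $g\mapsto g^T$ permutes the sequences with product $\pi$. The average over $g$ of the left-hand side of (11) is therefore

$$\mathbb E_{g,t^*}\|\varphi_g(\emptyset)-\varphi_g(\{t^*\})\|^2 .$$

Finally, if $g$ is the sequence used in $\Psi(\pi,X_H)$, then $g^{\{t^*\}}$ is the one used in $\Psi(\pi',X_H)$. Replacing $\tilde p$ by $p$ adds at most $2\zeta$ to the distance. ■

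For each state $H$, choose a permutation $\pi_H$ that routes it. Let $\tau$ range over the type-preserving permutations of the sites of the enlarged window, and set

$$q_H=\big(\Psi(\pi_{\tau H},X_{\tau H})\big)_\tau,$$

with inner products averaged over $\tau$. Then $\|q_H\|^2=f(H)$ and $\langle q_{\tau H},q_{\tau H'}\rangle=\langle q_H,q_{H'}\rangle$.

**Lemma 5.4** *If $\mu\le1$, these vectors satisfy (2) on the original window, with*

$$\delta=O\big(D^2d^{3/2}J^{-1/2}+d\mu\big).$$

*Proof.* Let $H,H',Z$ be as in (2). Choose disjoint clusters $Z_1=Z,Z_2,\dots,Z_J$ of the same kind in the enlarged window, all missing $H\cup H'$. For $\xi\in\{0,1\}^J$, put $H_\xi=H\cup\bigcup_{i:\xi_i=1}Z_i$.

Fix $\tau$. Each cluster has equally many ones on its two sides, so a single permutation routes all the states $\tau H_\xi$. The membership of each wire in $X_{\tau H_\xi}$ depends on at most one bit of $\xi$. By (i) and Lemma 5.3, the map $\xi\mapsto q_{H_\xi}$ is therefore uniformly within $O(\mu)$ of a polynomial of degree at most $2D$.

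By symmetry, $\langle q_{H_\xi},q_{H'}\rangle$ depends only on $j=\sum_i\xi_i$. Call it $\psi_j$. Since $\|q_{H'}\|=O(d)$ and $f(H_\xi)=O(Jd)$, we have $\psi_j=O(d^{3/2}\sqrt J)$. Averaging the approximating polynomial over permutations of the bits gives a univariate polynomial $P$, of degree at most $2D$, with

$$|P(j)-\psi_j|=O(d\mu)\qquad(j=0,\dots,J).$$

We finish with a standard use of Markov's inequality (cf. [NS94]). Let $m_0$ be the maximum of $|P|$ on $\{0,\dots,J\}$, and let $m_1$ be the maximum of $|P'|$ on $[0,J]$. Then $|P|\le m_0+m_1/2$ on $[0,J]$, so

$$m_1\le\frac{8D^2}J\Big(m_0+\frac{m_1}2\Big).$$

As $J\ge8D^2$, this gives $m_1\le16D^2m_0/J$. Since $m_0=O(d^{3/2}\sqrt J)$ and $|\psi_1-\psi_0|\le m_1+O(d\mu)$, the lemma follows. ■

### 5.4 Proof of Theorem 1.3

Take $J=C_2D^4d^{15}$ and $\Lambda=C_2JDd^{16}$, where $C_2$ is a large absolute integer. Then $sN<(dD)^{C_3}$ for an absolute constant $C_3$. Choose

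$$D=\lfloor n^{1/(2C_3)}\rfloor .$$

If $C$ is large enough, the hypothesis $n\ge(k/\varepsilon)^C$ gives $d\le n^{1/(2C_3)}$. The network then fits in $K_{n,n}$.

Suppose $\zeta\le d^{-7}/C_2$. Then $\mu=O(C_2^{-1/2}d^{-7})$, and Lemma 5.4 gives (2) with $\delta=O(C_2^{-1/2}d^{-6})$. For large $C_2$ this contradicts Lemma 4.1. Hence $\zeta>d^{-7}/C_2$, that is,

$$r>\frac{4^D}{3C_2^2\,d^{14}kn^2}.$$

The denominator is polynomial in $n$, and $n\ge2^C$. Thus $r-1\ge2^{n^c}$ with $c=1/(4C_3)$, once $C$ is large enough. ■

## 6 Further remarks

For set-covering problems with polynomially many rows, every fixed-rank Chvátal–Gomory closure can be approximated within any fixed factor greater than 1 by a linear relaxation of polynomial size [BZ06]. For packing problems in $\nu$ variables, the number of rows is not needed. By [EFRW26, Theorem 4], a formulation of size $s$ for the continuous relaxation yields a $(1+\varepsilon)$-approximation of the first closure of size $s+\nu^{O(\varepsilon^{-1}\log\nu)}$. The corresponding statement for covering is false.

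**Corollary 6.1** *Fix $0<\varepsilon\le1$, and let $P_n'$ be the first Chvátal–Gomory closure of $P_n$. Suppose a relaxation $Q$ of $\mathcal F_n$ satisfies*

$$(2-\varepsilon)\inf_{x\in Q}a^Tx\ \ge\ \min_{x\in P_n'}a^Tx\qquad\text{for all }a\ge0.$$

*Then linear formulations of $Q$ have size $2^{\Omega(n)}$, and semidefinite ones have size $2^{n^{\Omega(1)}}$. The constants may depend on $\varepsilon$.*

*Proof.* A valid inequality $a^Tx\ge2$ with coefficients in $\{0,1,2\}$ holds on $P_n'$ [BN89]. We recall the argument. Let $t$ be the number of coefficients equal to 1. If $t=0$, the inequality is implied by a row. Otherwise, for each edge $j$ with $a_j=1$, some perfect matching in the support of $a$ avoids $j$. Add these $t$ rows with multipliers $1/(t-\frac12)$ and round up. The resulting cut implies $a^Tx\ge2$.

Thus $Q$ is $(2,\varepsilon/2)$-improving, and Theorems 1.2 and 1.3 apply. ■

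**Comment 6.2** Interchanging conjunctions and disjunctions in a monotone formula for bipartite perfect matching gives a formula defining $\mathcal F_n$. Theorem 1.1 and the result of [FHW21] quoted in Section 2 therefore recover the $2^{\Omega(n)}$ bound of Raz and Wigderson [RW92] on the size of such formulas. A polyhedral proof for general graphs appears in Section 5.1 of the arXiv version of [FHW21], where it is noted that the argument does not reach the bipartite case. Using pitch two instead of pitch one removes that restriction.

## 7 Future work

Our results concern the size of formulations, and do not exclude algorithms. Given a separation oracle for the continuous relaxation of a set-covering problem, can one compute in polynomial time a bound between the optimum over the pitch-two inequalities and the integer optimum?

We also do not know whether a similar jump can occur later in the hierarchy. For fixed $k\ge2$, is there a family of covering problems for which pitch $k$ can be enforced in polynomial size, but pitch $k+1$ cannot?

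Finally, the exponent $c$ in Theorem 1.3 is very small, and we have not tried to determine its best value.
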